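# Stochastic Nonlinear Control via Spectral Dynamics Embedding: Optimal Sample and Feature Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted control of a nonlinear system in $\mathbb R^d$ with bounded drift and additive Gaussian noise. Ren, Ren, Ma, Li and Dai bounded the optimality gap of a controller built on a finite-dimensional embedding of the dynamics, under coverage and eigenvalue assumptions. We give an embedding-based algorithm that needs neither assumption and is $\varepsilon$-optimal from every state, and we prove matching lower bounds. Let $R$ be the drift-to-noise ratio, $H$ the effective horizon, and $\tau\le H$ an explicit mixing time. In fixed dimension, the minimax sample complexity is $R^dH^2\tau/\varepsilon^2$, up to logarithms of $R$ and $H$. As $\varepsilon\to0$, the least number of features is asymptotic to $\frac1{d!}\big(\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)^d$. When $d$ and $R$ vary, the exponent of both complexities is the Gaussian channel capacity $\frac d2\log(1+R^2/d)$.

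## I. Introduction

Dynamic programming for a nonlinear stochastic system requires a finite representation of the value function. When the noise is additive and Gaussian, the transition density supplies one. It factorizes, and every state-action value function is linear in the resulting features [2].

Ren et al. [1] turned this observation into Spectral Dynamics Embedding Control (SDEC). Their main result [1, Theorem 2] states that $m$ random features, $K$ iterations and $n$ samples per iteration give an optimality gap of

$$
\tilde O\Big(\frac{\tilde g_\alpha^2m}{\Upsilon_2\sqrt K}+H\sqrt{C_{\rm cov}}\Big(\frac{\tilde g_\alpha H^2}{\sqrt m}+\frac{\tilde g_\alpha^6m^3H}{\Upsilon_1^2\Upsilon_2\sqrt n}\Big)\Big).
$$

Here $\tilde g_\alpha$ bounds a likelihood ratio, $C_{\rm cov}$ is a distribution mismatch coefficient, and $\Upsilon_1,\Upsilon_2$ are assumed lower bounds on singular values. Even if the last three are treated as constants, accuracy $\varepsilon$ calls for $\tilde g_\alpha^{24}H^{40}\varepsilon^{-14}$ samples per iteration. Their Nyström bound uses fewer features under an eigenvalue decay assumption, but leads to the same power of $\varepsilon$. This leaves open how many samples and features the problem actually requires.

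**Our contributions.** We answer this question, assuming only that the drift and reward are bounded.

- We give a variant of SDEC whose gap, at every state, is
$$O\big(H\sqrt{M\tau\ell/n}+H\tau\zeta+He^{-K/\tau}\big)$$
with $O(n)$ samples in total (Theorem 2). Here $M$ plays the role of $\tilde g_\alpha$, $\ell$ is a log-covering factor independent of $n$, and the truncation error $\zeta$ decays faster than any power of $m$.
- For fixed system parameters, this gives $O(\varepsilon^{-2})$ samples and $O(\log(1/\varepsilon))$ iterations. In fixed dimension, the joint dependence of the sample size on $R$, $H$ and $\varepsilon$ is optimal among adaptive algorithms, up to logarithms of $R$ and $H$ (Theorem 3(i)).
- The same algorithm uses the asymptotically smallest number of features, including the leading constant (Theorem 3(ii)).
- We identify the exponent of the curse of dimensionality (Theorem 3(iii)). In particular, polynomially many samples in $d$ suffice if and only if $R^2=O(\log d)$.

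We keep the known-dynamics setting and the log-linear form of the policies in [1], but change the features and the update rule. We make no new claim about the original least-squares and natural gradient iteration.

### A. Related Work in Reinforcement Learning (RL)

Reweighting common samples by a known transition density goes back to Rust [3]. He obtained a root-$n$ rate for the value function under Lipschitz assumptions, with a higher power of $H$. Belomestny and Schoenmakers [4] treat finite horizons and noncompact state spaces. Bray [5] showed that the assumptions under which Rust's method has polynomial cost are restrictive. Theorem 3(iii) is a counterpart for the Gaussian model that applies to all algorithms.

With only a simulator, Maran et al. [6] obtain optimal accuracy exponents for smooth MDPs, with constants exponential in the horizon. Belomestny [7] obtains $\varepsilon^{-2+o(1)}$ for estimating a single optimal value under total variation continuity. These works use a weaker oracle than ours, and do not determine the dependence on horizon, noise level and dimension.

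For tabular MDPs, the rate $H^3/\varepsilon^2$ and its mixing-time and span refinements are known [8]–[12]. From this literature we borrow the total variance argument and the self-loop hard instances [8], and the recursive estimation of value differences [13]. Two obstacles are specific to our setting. One sample must serve a continuum of transition laws, and a hard instance must survive Gaussian leakage between its states.

Likelihood ratio clipping is standard in importance sampling [14]. The order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ appears in one dimension in the approximation of Gaussian mixtures [15]. Our lower bounds also use potential-based reward shaping [16].

## II. Problem Setup and Preliminaries

### A. Stochastic Nonlinear Control Problem in MDPs

After dividing the state by the noise level $\sigma$, the model of [1] is

$$s_{t+1}=f(s_t,a_t)+Z_t,\qquad Z_t\sim\mathcal N(0,I_d),$$

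with initial state $s_0$, reward $r$ and discount factor $\gamma\in(0,1)$. As in [1, Theorem 2], the action set $\mathcal A$ is finite. We write $V^\pi$ and $V^*$ for the value functions.

**Assumption 1.** The maps $f,r$ are Borel, $0\le r\le1$, and $f$ takes values in $B=\{x:\|x\|\le R\}$, where $R\ge1$.

In the notation of [1], $R=\max\{1,c_f/\sigma\}$. With $\Phi$ the standard normal distribution function, put

$$H=\frac1{1-\gamma},\qquad \kappa=2\Phi(-R),\qquad \tau=\frac1{1-\gamma(1-\kappa)}\in[1,H].$$

Let $P_x=\mathcal N(x,I_d)$, with density $p_x$. For bounded $g$, write $Pg(x)=P_xg$ and $\operatorname{Var}_xg$ for its mean and variance under $P_x$. Set $\operatorname{sp}g=\sup g-\inf g$ and $\bar g=g-g(s_0)$, so that $\|\bar g\|_\infty\le\operatorname{sp}g$. For $W:B\to\mathbb R$, define

$$\mathcal GW(s)=\max_a\{r(s,a)+\gamma W(f(s,a))\}.$$

For $x,y\in B$ we have $\mathrm{TV}(P_x,P_y)=2\Phi(\|x-y\|/2)-1\le\min\{1-\kappa,\|x-y\|\}$. Hence

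$$\operatorname{sp}(Pg)\le(1-\kappa)\operatorname{sp}g,\qquad \operatorname{sp}(\mathcal GW-\mathcal GW')\le\gamma\operatorname{sp}(W-W').\tag{1}$$

We call $(f(s,a),r(s,a))_{a\in\mathcal A}$ the *menu* at $s$. A *sample* is one evaluation of the menu at a chosen state. A *controller* maps the current state and its menu to a distribution on actions, as the policies of [1] do. Its *gap* is $V^*(s_0)-V^\pi(s_0)$.

**Definition 1.** Fix $d,R,\gamma$.

- The *sample complexity* $n^*(\varepsilon)$ is the least $n$ such that some randomized adaptive algorithm, using at most $n$ samples, returns a controller with expected gap at most $\varepsilon$ on every system satisfying Assumption 1.
- The *feature complexity* $m^*(\varepsilon)$ is the least $m\ge1$ for which there is a random map $\phi:B\to\mathbb R^m$, drawn independently of the system, with $\mathbb E\inf_{\theta_0,\theta}\operatorname{gap}(\pi_{\theta_0,\theta})\le\varepsilon$ on every such system. Here
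$$\pi_{\theta_0,\theta}(a|s)\propto\exp\big(\theta_0r(s,a)+\theta^\top\phi(f(s,a))\big).\tag{2}$$

Both the random features and the Nyström features of [1] have this form. Throughout, $C$ and $c$ are positive absolute constants that may change between lines. Subscripts show other dependence.

### B. The Gaussian channel

Let $\chi=R^2/d$, let $q$ be the density of $\mathcal N(0,(1+\chi)I_d)$, and set

$$\mathsf I=\tfrac d2\log(1+\chi),\qquad w(x,s)=\frac{p_x(s)}{q(s)},\qquad M_0=e^{\mathsf I+d/2},\qquad\Lambda=4dM_0.$$

The number $M_0$ is the worst-case value of $\tilde g_\alpha$ at $\alpha^2=1/(1+\chi)$.

**Lemma 1.** For $x\in B$ and $t\ge0$, we have $w\le M_0$, $\|\nabla_xw\|\le3dM_0$, and $P_x\{\log w(x,\cdot)>\mathsf I+t\}\le e^{-t^2/(4\mathsf I)}$.

Let $\mathsf N(p)$ be the largest size of a *code* with error $p$. A code consists of points $x_i\in B$ and a Borel partition $(D_i)$ of $\mathbb R^d$ with $P_{x_i}(D_i)\ge1-p$ for all $i$. The next bounds are classical, and the second is Feinstein's [17].

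**Lemma 2.** For $0<p<1$,

$$\mathsf N(p)\ge\Big(\frac{R}{2\sqrt d+2\sqrt{2\log(1/p)}}\Big)^d,\qquad \mathsf N(p)\ge\frac p4\,e^{\mathsf I-\sqrt{8\mathsf I/p}}.$$

Both lemmas are proved in Appendix A.

## III. Control with Spectral Dynamics Embedding

### A. Spectral Dynamics Embedding

We first isolate the properties of an embedding that the analysis needs. Positivity and normalization are not among them.

**Definition 2.** Let $1\le M\le\Lambda$ and $0\le\zeta\le1$. A Borel kernel $k:B\times\mathbb R^d\to[-M,M]$ is an *$(M,\zeta)$-embedding* if it is $\Lambda$-Lipschitz in $x$ and

$$\sup_{x\in B}\int|k(x,s)q(s)-p_x(s)|\,ds\le\zeta.$$

It has *rank* $m$ if $k(x,s)=\phi(x)^\top\psi(s)$ with $\phi,\psi$ valued in $\mathbb R^m$.

**Proposition 1 (Approximation error).**

(a) For $0<\zeta<1$ and $M=\min\{M_0,\ e^{\mathsf I+2\sqrt{\mathsf I\log(1/\zeta)}}\}$, the kernel $\min\{w,M\}$ is an $(M,\zeta)$-embedding.

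(b) For all $N$ large in terms of $d,R$, there is a $(2M_0,\ C_{d,R}^NN^{-N/2})$-embedding of rank $\binom{N+d}d$. Its features are the monomials of degree at most $N$.

*Proof.* Part (a) follows from Lemma 1, since the $L^1$ error is at most $P_x\{w>M\}$.

For (b), expand $p_x(s)=\sum_{\mathbf j}a_{\mathbf j}(s)x^{\mathbf j}$. For complex $x$ we have $|p_x(s)|\le e^{\|\operatorname{Im}x\|^2/2}$. Cauchy's estimate on the polydisc of radius $\sqrt N$ gives $|a_{\mathbf j}|\le e^{dN/2}N^{-|\mathbf j|/2}$.

Let $p_x^N$ be the truncation to degree $N$. If $\sqrt N\ge2R$, then on $B$ both $|p_x^N-p_x|$ and $\|\nabla_x(p_x^N-p_x)\|$ are at most

$$e^{dN/2}\sum_{|\mathbf j|>N}|\mathbf j|(R/\sqrt N)^{|\mathbf j|}\le C_{d,R}^NN^{-N/2}=:E.$$

Define $k(x,s)=\mathbf 1\{M_0q(s)\ge E\}\,p_x^N(s)/q(s)$. By Lemma 1, $|k|\le2M_0$ and $k$ is $\Lambda$-Lipschitz. Where the indicator vanishes, $p_x\le M_0q<E$. Thus $|kq-p_x|\le\min\{E,M_0q\}$ everywhere.

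Take $N$ large enough that $\lambda=1/\log(1/E)\in(0,1]$. Since $M_0q(s)\le e^{-\|s\|^2/(2+2\chi)}$, the $L^1$ error is at most

$$E^{1-\lambda}\int(M_0q)^\lambda\le eE\big(2\pi(1+\chi)\log(1/E)\big)^{d/2}.$$

Enlarging $C_{d,R}$ finishes the proof. ∎

### B. Control with Finite-dimensional Approximation

Fix an embedding $k$ and integers $n\ge K\ge1$. Put $\rho=1-1/(2\tau)$, and

$$n_0=n,\qquad n_t=\lceil n\rho^{t-1}/\tau+n/K\rceil\quad(1\le t<K).$$

Batch $t$ consists of $n_t$ fresh independent states drawn from $q$. It defines the operator

$$\hat{\mathcal K}_tg(x)=\frac1{n_t}\sum_{s\in\text{batch }t}k(x,s)g(s).$$

> **Algorithm 1: Two-pass embedding control**
>
> 1. $(W',V')\leftarrow\mathrm{Pass}(0)$.
> 2. $(\hat W,\hat V)\leftarrow\mathrm{Pass}(V')$, with new batches.
> 3. Return $\hat\pi(a|s)\propto\exp\big(\eta[r(s,a)+\gamma\hat W(f(s,a))]\big)$. The choice $\eta=\infty$ gives a greedy policy.

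> **Algorithm 2: $\mathrm{Pass}(V_0)$**
>
> 1. Set $\hat z=\max\{\frac12,\hat{\mathcal K}_01\}$, $W_1=\hat{\mathcal K}_0\bar V_0/\hat z$ and $V_1=\mathcal GW_1$.
> 2. For $t=1,\dots,K-1$, set $W_{t+1}=W_t+\hat{\mathcal K}_t(\bar V_t-\bar V_{t-1})/\hat z$ and $V_{t+1}=\mathcal GW_{t+1}$.
> 3. Return $(W_K,V_K)$.

One menu at $s$ determines every $V_t(s)$, and $\sum_tn_t\le5n$. Algorithm 1 therefore uses at most $10n+1$ samples.

**Remark 1 (Features).** For a rank-$m$ embedding, $W_t=\theta_t^\top\phi/\hat z$. Each update adds a sample average to $\theta_t\in\mathbb R^m$, and no matrix is inverted. The output has the form (2) with the $m$ features $\phi/\hat z$. For an arbitrary embedding, it has this form with the at most $5n$ features $k(\cdot,s)/\hat z$, where $s$ ranges over the states of the second pass. In both cases the features are independent of the system.

## IV. Theoretical Analysis

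We first bound the Bellman residual of the output by a local standard deviation. We then convert that bound into a policy guarantee, and finally prove lower bounds. All upper estimates are uniform over $B$, which is why no coverage assumption is needed.

For $0<\delta<1$, write

$$\ell_0=d\log(3R\Lambda\tau),\qquad\ell=\ell_0+\log\tfrac1\delta,\qquad\mu=\sqrt{M\ell/n},\qquad u=\tau(\mu+\zeta)+e^{-K/(2\tau)}.$$

For a sufficiently large absolute constant $C_0$, we require the parameters to satisfy

$$K\ge\tau,\qquad\zeta\le\frac1{C_0\tau},\qquad n\ge C_0M\tau^2K(\ell+\log K).\tag{3}$$

Then $\mu\le C_0^{-1/2}\tau^{-3/2}$, so

$$u\le3,\qquad u^2\le3\big(\mu\sqrt\tau+\tau\zeta+e^{-K/\tau}\big).\tag{4}$$

### A. Error Analysis for Value Estimation

**Statistical error.** The following chaining bound is proved in Appendix B.

**Lemma 3.** For each $x\in B$, let $X_i(x)$ be a finite martingale difference sequence. Suppose that $|X_i|\le b$, that the conditional variances sum to at most $v(x)$, and that $X_i$ is $L_i$-Lipschitz, where $b,v,L_i$ are deterministic. Let $h=1/(\Lambda\tau)$. With probability at least $1-\delta/8$, for all $x\in B$,

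$$\Big|\sum_iX_i(x)\Big|\le C\Big(\sqrt{\ell\sup_{\|y-x\|\le h}v(y)}+b\ell+h\sqrt{\ell\textstyle\sum_iL_i^2}\Big).$$

Let $\mathcal Kg(x)=\int k(x,s)g(s)q(s)\,ds$. By Definition 2 and $k^2\le M|k|$,

$$\|\mathcal Kg-Pg\|_\infty\le\zeta\|g\|_\infty,\qquad\int k(x,\cdot)^2g^2q\le M\big(P_xg^2+\zeta\|g\|_\infty^2\big).\tag{5}$$

Suppose that $g_t$ is determined before batch $t$ and that $\|g_t\|_\infty\le c_t$ for deterministic $c_t$. Apply Lemma 3 to the individual samples, with $b=2M\max_tc_t/n_t$, $v=2M\sum_tc_t^2/n_t$ and $\sum_iL_i^2=4\Lambda^2\sum_tc_t^2/n_t$. With probability at least $1-\delta/8$,

$$\Big\|\sum_t(\hat{\mathcal K}_t-\mathcal K)g_t\Big\|_\infty\le C\sqrt{M\ell\sum_t\frac{c_t^2}{n_t}}+CM\ell\max_t\frac{c_t}{n_t}.\tag{6}$$

**Proposition 2 (One pass).** Assume (3), and run Algorithm 2 on a bounded Borel $V_0$. Let $S=\operatorname{sp}V_0$, $e_1=W_1-P\bar V_0$ and $b_t=\operatorname{sp}(V_t-V_{t-1})$. With probability at least $1-\delta/2$, for all $x\in B$:

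(a) $|e_1(x)|\le C\mu\sqrt{\operatorname{Var}_xV_0}+CS(\mu/\sqrt\tau+\zeta)$;

(b) $\operatorname{sp}(V_K-V_0)\le2\tau b_1$;

(c) $|W_K(x)-P_x\bar V_K|\le|e_1(x)|+Cub_1$.

*Proof.* We use four events, each failing with probability at most $\delta/8$. On the first, (5) and (6) with $g=1$ give $\|\hat{\mathcal K}_01-1\|_\infty\le C\mu+\zeta\le\frac12$. Hence $\hat z=\hat{\mathcal K}_01$, and for every bounded $g$,

$$\|\mathcal Kg/\hat z-Pg\|_\infty\le C(\mu+\zeta)\|g\|_\infty.\tag{7}$$

(a) Put $h_x=V_0-P_xV_0$. Because the normalizer uses the same batch,

$$\hat z(x)e_1(x)=\frac1n\sum_{s\in\text{batch }0}k(x,s)h_x(s).$$

By (5), each summand has mean at most $\zeta S$ in absolute value, and second moment at most $M(\operatorname{Var}_xV_0+\zeta S^2)$. It is bounded by $MS$ and is $2\Lambda S$-Lipschitz in $x$. Moreover,

$$\operatorname{Var}_yV_0\le P_yh_x^2\le\operatorname{Var}_xV_0+S^2\|x-y\|.$$

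Lemma 3 therefore gives

$$|e_1(x)|\le C\big(\mu\sqrt{\operatorname{Var}_xV_0}+\mu S\sqrt{\zeta+1/\tau}+\mu^2S+\mu S/\tau+\zeta S\big).$$

This implies (a), since $\zeta,\mu\le1/\tau$.

(b) Let $\Delta_t=\bar V_t-\bar V_{t-1}$, so $\|\Delta_t\|_\infty\le b_t$. Apply (6) to batch $t$ alone, conditionally on the past and with $\delta/K$ in place of $\delta$. Using $n_t\ge n/K$, (7) and (3), we obtain for all $1\le t<K$

$$\|W_{t+1}-W_t-P\Delta_t\|_\infty\le C\Big(\sqrt{\frac{MK(\ell+\log K)}n}+\zeta\Big)b_t\le\frac{b_t}{4\tau}.$$

By (1), $b_{t+1}\le(1-\frac1\tau+\frac1{2\tau})b_t=\rho b_t$. Summing the geometric series proves (b).

(c) Telescoping gives

$$W_K-P\bar V_K=e_1+\frac1{\hat z}\sum_{t=1}^{K-1}(\hat{\mathcal K}_t-\mathcal K)\Delta_t+\sum_{t=1}^{K-1}\Big(\frac{\mathcal K\Delta_t}{\hat z}-P\Delta_t\Big)-P\Delta_K.$$

By (7), the last two terms are bounded by $C\tau(\mu+\zeta)b_1+\rho^{K-1}b_1\le Cub_1$.

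For the remaining sum, condition on batch $0$, which fixes $b_1$. Apply (6) with $c_t=\rho^{t-1}b_1$ to $g_t=\Delta_t\mathbf 1\{b_t\le c_t\}$. These functions are predictable, and they equal $\Delta_t$ on the events already used. The batch sizes give

$$\sum_tc_t^2/n_t\le2\tau^2b_1^2/n,\qquad\max_tc_t/n_t\le\tau b_1/n.$$

The sum is therefore at most $C\tau\mu b_1$. ∎

**Total error.** The first pass makes the initial increment of the second pass small. The accumulated error is then quadratic in $u$.

**Theorem 1.** Under (3), with probability at least $1-\delta$, we have $\operatorname{sp}\hat V\le C\tau$ and, for all $x\in B$,

$$|\hat W(x)-P_x\hat V+\hat V(s_0)|\le C\Big(\mu\sqrt{\operatorname{Var}_x\hat V}+\mu\sqrt\tau+\tau\zeta+e^{-K/\tau}\Big).$$

*Proof.* In the first pass, $e_1=0$ and $b_1\le1$. Proposition 2 gives $\operatorname{sp}V'\le2\tau$ and $\|W'-P\bar V'\|_\infty\le Cu$.

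Condition on the first pass, and apply Proposition 2 to the second. Part (a) gives $\|W_1-P\bar V'\|_\infty\le Cu$. Since $V'=\mathcal GW'$, (1) yields $b_1\le\operatorname{sp}(W_1-W')\le Cu$. By (b), $\operatorname{sp}(\hat V-V')\le C\tau u$. Thus $\operatorname{sp}\hat V\le C\tau$, and

$$\mu\sqrt{\operatorname{Var}_xV'}\le\mu\sqrt{\operatorname{Var}_x\hat V}+Cu^2.$$

Now combine (a), (c) and (4). ∎

### B. Error Analysis for Control

The next lemma is a version of the total variance argument of [8] that uses only the residual.

**Lemma 4.** Let $V=\mathcal GW$ with $\operatorname{sp}V\le S$. Suppose that, for some constant $c_*$, the function $e=W-PV-c_*$ satisfies $|e(x)|\le\beta_1\sqrt{\operatorname{Var}_xV}+\beta_2$ on $B$. Put

$$\Gamma(s,a)=V(s)-r(s,a)-\gamma W(f(s,a))\ge0.$$

If $\sum_a\hat\pi(a|s)\Gamma(s,a)\le\xi$ for all $s$, then $\|V^*-V^{\hat\pi}\|_\infty\le2H(E+\xi)$, where

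$$E=2\beta_1\sqrt{2S(1+S/H)}+6\beta_1^2S+2\beta_2.$$

*Proof.* Shift $W$ by a constant so that $0\le V\le S$. This changes only $c_*$. Fix a policy $\pi$ and a starting state $s$. Let $\langle\cdot\rangle=H^{-1}\mathbb E\sum_t\gamma^t(\cdot)$ denote the average along its trajectory, with functions of $x$ evaluated at $f(s_t,a_t)$. Averaging the identity $V-\gamma PV=r+\Gamma+\gamma c_*+\gamma e$ gives

$$\frac{V(s)-V^\pi(s)}H=\gamma c_*+\langle\Gamma\rangle+\gamma\langle e\rangle.\tag{8}$$

Set $y=\gamma\langle|e|\rangle$. By (8), $\gamma c_*\le S/H+y$. Since $\gamma\langle P(V^2)\rangle\le\langle V^2\rangle$,

$$\gamma\langle\operatorname{Var}V\rangle\le\langle V^2-(\gamma PV)^2\rangle\le2S\langle(V-\gamma PV)_+\rangle\le2S\big(1+S/H+\langle\Gamma\rangle+2y\big).$$

Jensen's inequality and the arithmetic-geometric mean inequality now give

$$y\le\beta_1\sqrt{2S(1+S/H)}+\big(\tfrac12\langle\Gamma\rangle+\beta_1^2S\big)+\big(\tfrac12y+2\beta_1^2S\big)+\beta_2.$$

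That is, $y\le\langle\Gamma\rangle+E$. So (8) is at least $\gamma c_*-E$ for every $\pi$, and at most $\gamma c_*+2\xi+E$ for $\hat\pi$. Subtracting proves the lemma. ∎

**Theorem 2 (Control optimality).** Under Assumption 1, run Algorithm 1 with an $(M,\zeta)$-embedding and parameters satisfying (3). With probability at least $1-\delta$,

$$\|V^*-V^{\hat\pi}\|_\infty\le CH\Big(\underbrace{\sqrt{M\tau\ell/n}}_{\text{statistical}}+\underbrace{\tau\zeta}_{\text{approximation}}+\underbrace{e^{-K/\tau}+\eta^{-1}\log|\mathcal A|}_{\text{optimization}}\Big).$$

*Proof.* The softmax policy satisfies the condition of Lemma 4 with $\xi=\eta^{-1}\log|\mathcal A|$. Apply that lemma to Theorem 1, with $S=C\tau$ and $\beta_1=C\mu$. Then use $\tau\le H$ and $\mu^2\tau\le\mu\sqrt\tau$. ∎

The statistical term does not depend on the number of features. The tradeoff between $m^{-1/2}$ and $m^3/\sqrt n$ in [1] is therefore not intrinsic to the problem.

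### C. Lower Bounds and Optimality

From now on $\gamma\ge\frac12$ and $0<\varepsilon\le c_0$, where $c_0$ is a small absolute constant. The next two propositions are proved in Appendices C and D.

**Proposition 3 (Samples).** $n^*(\varepsilon)\ge c\,\mathsf N\big(\tfrac1{8H}\big)H^2\tau/\varepsilon^2$.

**Proposition 4 (Features).** We have $m^*(\varepsilon)\ge(\mathsf N(1/4)-1)/2$. Moreover, for $0<\lambda<1$ and $N\ge1$,

$$m^*(\varepsilon)\ge(1-\lambda)\Big(\binom{N+d}d-1\Big)\qquad\text{whenever}\quad\varepsilon<c_\lambda C_d^{-N}N^{-N/2}.$$

**Theorem 3 (Optimal complexity).**

(i) For all $R,\gamma,\varepsilon$ as above,
$$\frac{c_d}{\log^{d/2}(eH)}\le\frac{n^*(\varepsilon)}{R^dH^2\tau/\varepsilon^2}\le C_d\log(2R\tau)\log^2(eH).$$

(ii) For fixed $d,R,\gamma$, as $\varepsilon\to0$,
$$m^*(\varepsilon)=\frac{1+o(1)}{d!}\Big(\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^d.$$
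Algorithm 1 attains this and the upper bound in (i) simultaneously.

(iii) For fixed $\gamma,\varepsilon$, uniformly over $d,R\ge1$, both $\log n^*(\varepsilon)$ and $\log m^*(\varepsilon)$ equal
$$\tfrac d2\log(1+R^2/d)+O_{\gamma,\varepsilon}\big(\sqrt{\mathsf I}+\log d\big).$$

*Proof.* Let $L=\log(eH/\varepsilon)$. With large absolute constants $C_1\ll C_2$, take

$$\zeta=\frac{\varepsilon}{C_1H\tau},\qquad K=\lceil C_1\tau L\rceil,\qquad n=\big\lceil C_2M\ell_0(H^2\tau\varepsilon^{-2}+\tau^3L^2)\big\rceil,$$

and take $\eta$ large. Then (3) holds for every $\delta\ge\varepsilon/(2H)$. The algorithm does not depend on $\delta$, and its gap never exceeds $H$. Integrating Theorem 2 over $\delta$ shows that the expected gap is at most $\varepsilon$. Since $L\le\log(eH)/\varepsilon$, Remark 1 gives

$$\max\{n^*(\varepsilon),m^*(\varepsilon)\}\le10n+1\le CM\ell_0\log^2(eH)\,H^2\tau/\varepsilon^2.\tag{9}$$

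(i) Both embeddings in Proposition 1 have $M\le2M_0\le C_dR^d$, and $\ell_0\le C_d\log(2R\tau)$. The lower bound follows from Proposition 3 and the first bound of Lemma 2.

(ii) Proposition 1(b) reaches the required $\zeta$ at degree $N=(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For each fixed $\lambda$, Proposition 4 applies at a degree with the same asymptotics. Let $\lambda\to0$.

(iii) We have $\mathsf I\ge\frac12\log(1+R^2)$, so $\mathsf I\ge\frac12\log2$ and $\log\ell_0=O_\gamma(\sqrt{\mathsf I}+\log d)$. The upper bounds follow from (9) and Proposition 1(a). The lower bounds follow from Propositions 3 and 4 and the second bound of Lemma 2. ∎

As $d\to\infty$, we have $\mathsf I=O(\log d)$ exactly when $R^2=O(\log d)$. This gives the tractability criterion stated in the introduction.

## V. Conclusion

Control through a finite-dimensional embedding of Gaussian dynamics needs no coverage or conditioning assumption. One algorithm attains both the optimal feature count and, up to logarithms of $R$ and $H$, the optimal sample size.

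Those logarithms remain open. The lower bounds concern the full class in Assumption 1, and controllers that evaluate the model only at the current state. Further structure in $f$, or online lookahead, may reduce the cost. We have not tested the algorithm numerically.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Direct calculation gives

$$\log w(x,x+z)-\mathsf I=\frac{\|x\|^2+2x^\top z-\chi\|z\|^2}{2(1+\chi)}=\frac{\|x\|^2}{2\chi}-\frac{\chi\|z-x/\chi\|^2}{2(1+\chi)}.\tag{10}$$

The last expression is at most $d/2$, so $w\le M_0$. Using $ye^{-by^2/2}\le b^{-1/2}$, we also get

$$\|\nabla_xw\|=\|z\|w\le M_0\big(R/\chi+\sqrt{1+1/\chi}\big)\le3dM_0.$$

Let $Y$ be the value of (10) at $z\sim\mathcal N(0,I_d)$. For $\lambda\ge0$ and $b=\lambda/(1+\chi)$, Gaussian integration gives

$$\log\mathbb Ee^{\lambda Y}=\frac{b\|x\|^2}2-\frac d2\log(1+b\chi)+\frac{b^2\|x\|^2}{2(1+b\chi)}\le b^2\Big(\frac{d\chi^2}4+\frac{d\chi}2\Big)\le\frac{\lambda^2d\chi}{2(1+\chi)}\le\lambda^2\mathsf I.$$

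Chernoff's bound finishes the proof. ∎

*Proof of Lemma 2.* Let $b=\sqrt d+\sqrt{2\log(1/p)}$, so that $\mathbb P(\|Z\|\ge b)\le p$. A maximal $2b$-separated subset of $B$ has at least $(R/2b)^d$ points, and its Voronoi cells form a code.

For the second bound, put $T=e^{\mathsf I-\sqrt{8\mathsf I/p}}$ and $A_x=\{s:w(x,s)>T\}$. For as long as possible, choose $x_j\in B$ such that $D_j=A_{x_j}\setminus\bigcup_{i<j}D_i$ has $P_{x_j}(D_j)\ge1-p$. Since $q(D_j)\ge(1-p)/M_0$, this stops after finitely many steps, say $J$.

The union $D$ satisfies $q(D)\le J/T$. By maximality, $p<P_x(A_x^c)+P_x(D)$ for all $x\in B$. Average this over $X\sim\mathcal N(0,\chi I_d)$. We have $X+Z\sim q$, and $\mathbb P(X\in B)\ge\frac12$ because a chi-square median is below its mean. Hence

$$p/2\le\mathbb P\{w(X,X+Z)\le T\}+J/T.$$

By (10), $\log w(X,X+Z)$ has mean $\mathsf I$ and variance $d\chi/(1+\chi)\le2\mathsf I$. Chebyshev's inequality bounds the probability above by $p/4$. Thus $J\ge pT/4$. Adding $D^c$ to any cell gives a partition. ∎

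### B. Proof of Lemma 3

For $j\ge0$, take a $2^{-j}h$-net $\mathcal N_j$ of $B$ with at most $(3R2^j/h)^d$ points. Freedman's inequality [18] states that

$$\mathbb P\Big\{\Big|\sum_iX_i(y)\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2v(y)+2bt}\Big).$$

So with probability at least $1-\delta/16$, the sum is at most $C(\sqrt{v(y)\ell}+b\ell)$ at every $y\in\mathcal N_0$.

For $j\ge1$, apply the Azuma–Hoeffding inequality to all pairs in $\mathcal N_j\times\mathcal N_{j-1}$ at distance at most $3\cdot2^{-j}h$. Since $\ell\ge d$, with probability at least $1-2^{-j}\delta/16$ all these increments are at most $C2^{-j}h(j\ell\sum_iL_i^2)^{1/2}$. Sum along the nearest net points to $x$, and use continuity. ∎

### C. Detailed Proof of Proposition 3

**Step 1: Random menus.** A *randomized system* partitions $\mathbb R^d$ into finitely many regions, each carrying a finitely supported law on menus. A fresh menu is drawn at every sample and at every visit, and the controller sees it before acting. The point $s_0$ is a separate region with a fixed menu.

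We claim that lower bounds for a finite family of such systems with a common partition transfer to Definition 1. Refine the partition by cubes of side $h$, and freeze one independent menu in each cell. The result satisfies Assumption 1. An algorithm for frozen systems can be simulated on the randomized system by storing the first menu drawn in each cell.

Given the sampling record, the trajectories of a controller in the two systems can be coupled until they enter a cell that was already sampled or visited. At time $t\ge1$ this has probability at most $(n+t)h^d$. The expected returns therefore differ by at most $H\sum_t\gamma^t(n+t)h^d$, which tends to zero with $h$. Applying this both to the output and to an optimal controller of the randomized system proves the claim.

We use two standard facts below. The first is the identity

$$\operatorname{gap}(\pi)=\sum_t\gamma^t\,\mathbb E[V^*(s_t)-Q^*(s_t,a_t)],\tag{11}$$

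where the state includes its menu. The second is that, for $p\le\frac14$ and $\theta\le\frac12$, the Bernoulli laws with means $p(1\pm\theta)$ have KL divergence at most $16p\theta^2$ in either direction. This follows from $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

**Step 2: Two regions give $n^*\ge cH^2\tau/\varepsilon^2$.** Let $D_+$ be the half-space with positive first coordinate, and $D_-$ its complement. For $y\in[0,1]$, choose $x(y)\in B$ on the first axis with $P_{x(y)}(D_+)=\kappa/2+(1-\kappa)y$. For a hidden sign $v\in\{\pm1\}$, put

$$\beta=1-\frac1\tau\ge\frac13,\quad p=\frac1{4\tau},\quad\theta=\frac1{12}\sqrt{\frac\tau{n+H}},\quad p_v=p(1+v\theta),\quad G_0=\frac1{2(1/\tau+\beta p)}\ge\frac{2\tau}5.$$

There are two actions, with the following menus.

- At $s_0$, both actions lead to $x(1)$ with reward $0$.
- On $D_-$, both actions have reward $0$. With probability $p_v$ the menu sends both to $x(1)$, and otherwise it sends both to $x(0)$.
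- On $D_+$, action 1 leads to $x(1)$ with reward $\frac12$. Action 2 leads to $x(1-p)$ with reward $\frac12+\beta pG_0\le1$.

Let $G$ be the optimal value on $D_+$ minus the menu-averaged optimal value on $D_-$. Subtracting the two Bellman equations gives $(1/\tau+\beta p_v)G=\frac12+\beta p(G_0-G)_+$. Equivalently,

$$(1/\tau+\beta p_v)(G_0-G)+\beta p(G_0-G)_+=v\beta p\theta G_0.$$

Since $1/\tau+\beta p_v+\beta p\le2/\tau$, the action difference $Q^*(\cdot,2)-Q^*(\cdot,1)=\beta p(G_0-G)$ on $D_+$ has sign $v$ and magnitude at least $\theta/720$.

Under any controller, the probability of leaving $D_+$ is at most $b=\kappa/2+(1-\kappa)p\le\frac12$, and that of entering it is at least $b/2$. By induction, $\mathbb P(s_t\in D_+)\ge\frac13$ for all $t\ge1$.

For $t\le H$, the sampling record and the trajectory up to time $t$ contain at most $n+H$ random menus. The KL divergence between their laws under the two signs is at most $16p\theta^2(n+H)=1/36$. By Pinsker's inequality, their total variation distance is below $\frac16$. So the probabilities, under the two signs, of being in $D_+$ and taking the wrong action at time $t$ sum to at least $\frac16$.

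Since $\sum_{1\le t\le H}\gamma^t\ge H/8$, (11) gives $\varepsilon\ge cH\sqrt{\tau/(n+H)}$. For $\varepsilon\le c_0$, this is the claim.

**Step 3: A code of size $2J+2$ gives $n^*\ge cJH^3/\varepsilon^2$.** Take a code $(x_i,D_i)$ with error $1/(8H)$. Label its members as a sink $0$, a hub, and wells $(j,\pm)$ for $1\le j\le J$. For hidden $v\in\{\pm1\}^J$, set $v_{(j,\pm)}=\pm v_j$. Put

$$p=\frac1{4H},\qquad\theta=\tfrac13\min\{1,\sqrt{JH/n}\},\qquad p_i=p(1-\theta v_i).$$

The moves are as follows.

- From $s_0$, both actions lead to the hub codeword, with reward $0$.
- In the sink, both actions lead to $x_0$.
- In the hub, the menu picks $j$ uniformly and offers $x_{(j,+)}$ or $x_{(j,-)}$.
- In well $i$, the menu sends both actions to $x_0$ with probability $p_i$, and otherwise to $x_i$.

We choose the rewards so that they cancel the decoding errors exactly when $\theta=0$. Let $g$ equal $0$ on the sink and $H/4$ elsewhere, with value $g_i$ on $D_i$. A move from $D_i$ to $x_{i'}$ earns

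$$\tfrac14+r_i+\gamma(g_{i'}-P_{x_{i'}}g).$$

Here $r_i$ is $0$ in the sink, $\frac14$ in the hub, and $\frac14+\frac\gamma{16}$ in a well. The last term is at most $1/32$ in absolute value, so all rewards lie in $[0,1]$.

Write the menu-averaged optimal value on $D_i$ as $H/4+g_i+U_i$. Let $U$ be the corresponding step function, $\tilde U_i=P_{x_i}U$, and $b=\gamma\theta/16$. The Bellman equations become

$$U_0=\gamma\tilde U_0,\qquad U_{\rm hub}=\frac\gamma J\sum_j\max_\pm\tilde U_{(j,\pm)},\qquad U_i=bv_i+\gamma(1-p_i)\tilde U_i+\gamma p_i\tilde U_0\ \text{ in well }i.$$

Hence $\|U\|_\infty\le bH$, and the code property gives $|\tilde U_i-U_i|\le b/4$. The sink equation then gives $|\tilde U_0|\le bH/4$. In a well,

$$(1-\gamma+\gamma p_i)\tilde U_i=bv_i+(\tilde U_i-U_i)+\gamma p_i\tilde U_0.$$

As $p_i\le1/(2H)$, the last two terms total at most $3b/8$ in absolute value. Thus $v_i\tilde U_i\ge5bH/12$, and a wrong choice in the hub costs at least $c\theta H$.

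Let $T_j$ count the samples taken in the two wells of pair $j$. Flipping $v_j$ changes the law of the sampling record by a KL divergence of at most $4\theta^2\mathbb E_vT_j/H$. Since $\sum_jT_j\le n$, the Pinsker and Jensen inequalities bound the total variation distance, averaged over $v$ and $j$, by $\sqrt{2\theta^2n/(JH)}\le\frac12$.

At time 1 the state lies in the hub with probability at least $\frac78$. That state and its hub menu are independent of $v$ and of the sampling record. The average probability of a wrong choice there is therefore at least $\frac14$. By (11), $\varepsilon\ge cH\min\{1,\sqrt{JH/n}\}$, which gives the claim.

To finish, let $\mathsf N=\mathsf N(1/(8H))$. If $\mathsf N\le3$, use Step 2. Otherwise use Step 3 with $J=\lfloor(\mathsf N-2)/2\rfloor\ge\mathsf N/5$, and recall that $H\ge\tau$. ∎

### D. Detailed Proof of Proposition 4

For $0<\omega\le1$, call points $y_0,\dots,y_J\in B$ *$\omega$-free* if the following holds. For each $v\in[-1,1]^J$ there is a Borel function $g_v$, linear in $v$, with

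$$\|g_v\|_\infty\le1,\qquad P_{y_0}g_v=0,\qquad P_{y_j}g_v=\omega v_j\quad(1\le j\le J).$$

**Step 1: Free points force $m^*(\varepsilon)>(1-\lambda)J$ when $\varepsilon<c_\lambda\omega$.** Let $t=40^{-2/\lambda}$. For each $v$, define a two-action system as follows.

Both actions lead from $s_0$ to $y_0$. Partition the other states into $2J$ slabs $D_j^\pm$ of equal $P_{y_0}$-mass. On $D_j^\pm$, action 1 leads to $y_j$ and action 2 to $y_0$. Call action 2 *bad* on $D_j^+$, and action 1 bad on $D_j^-$. Set

$$r(s,a)=\tfrac12+\tfrac18\big(g_v(s)-\gamma P_{f(s,a)}g_v-\gamma\omega t\,\mathbf 1\{a\text{ is bad at }s\}\big)\in[0,1].$$

The Bellman equation is solved by $V^*=H/2+g_v/8$, and each bad action costs $\gamma\omega t/8$.

Fix $\phi$ with $m\le(1-\lambda)J$. The vectors $F=(\theta^\top(\phi(y_j)-\phi(y_0)))_j$ form a subspace $\mathcal V\subset\mathbb R^J$ of dimension at most $m$. Under (2), the log-odds of action 1 on $D_j^\pm$ are

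$$F_j+\theta_0\gamma\omega(-v_j\pm t)/8.$$

If the bad action has probability below $\frac12$ on both slabs, then $\theta_0>0$ and $|v_j-8F_j/(\theta_0\gamma\omega)|<t$.

Now draw $v$ uniformly from $[-1,1]^J$. Fix $I\subset\{1,\dots,J\}$ with $|I|\ge(1-\lambda/2)J$. The projection of $\mathcal V$ to $\mathbb R^I$, intersected with $[-2,2]^I$, has an $\ell_\infty$ $t$-net of size at most $(5/t)^m$. So the probability that some element of $\mathcal V$ is within $t$ of $v$ on all of $I$ is at most

$$(5/t)^m(2t)^{|I|}\le10^Jt^{\lambda J/2}=4^{-J}.$$

Take a union bound over $I$. With probability at least $\frac12$, every policy (2) gives the bad action probability at least $\frac12$ on at least $\lambda J/2$ slabs. By the time-1 term of (11), its gap is then at least $\lambda\omega t/256$.

Averaging over a random $\phi$ as well, some fixed $v$ has $\mathbb E\inf_{\theta_0,\theta}\operatorname{gap}\ge\lambda\omega t/512$. This proves the claim.

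**Step 2: A code with error $\frac14$ is $\frac12$-free.** The matrix $T=(P_{x_i}(D_j))_{ij}$ satisfies $\|T-I\|_{\infty\to\infty}\le\frac12$, so $\|T^{-1}\|_{\infty\to\infty}\le2$. Any values in $[-\frac12,\frac12]$ at the codewords are therefore attained by $Pg$ for a step function with $\|g\|_\infty\le1$. Step 1 with $\lambda=\frac12$ gives the first assertion of the proposition.

**Step 3: The grid $\{\mathbf j/N:\mathbf j\in\mathbb Z_{\ge0}^d,\ |\mathbf j|\le N\}$ is $C_d^{-N}N^{-N/2}$-free.** This grid has $\binom{N+d}d$ points, all in the unit ball. For $z\in\mathbb C^d$, let

$$G_z(s)=2^{d/2}\exp\big(-\|s\|^2/2+2z^\top s-z^\top z\big).$$

Then $P_xG_z=e^{-\|x\|^2/4+z^\top x}$ and $|G_z|\le2^{d/2}e^{\|z\|^2}$. Hence $G^{(\mathbf j)}=\partial_z^{\mathbf j}G_z|_{z=0}$ satisfies $P_xG^{(\mathbf j)}=x^{\mathbf j}e^{-\|x\|^2/4}$. For $|\mathbf j|\le N$, Cauchy's estimate at radius $\sqrt N$ gives

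$$\|G^{(\mathbf j)}\|_\infty\le2^{d/2}e^{dN}\,\mathbf j!\,N^{-|\mathbf j|/2}\le C_d^NN^{N/2}.$$

Given data in $[-1,1]$ on the grid, multiply them by $e^{\|x\|^2/4}\le2$. Interpolate the result by Newton's formula,

$$Q(x)=\sum_{|\mathbf j|\le N}\delta_{\mathbf j}\prod_{i=1}^d\binom{Nx_i}{j_i}.$$

The forward differences satisfy $|\delta_{\mathbf j}|\le2^{N+1}$. For $j\le N$, the absolute values of the monomial coefficients of $\binom{Nx}j$ sum to $\binom{N+j-1}j\le4^N$. So those of $Q$ sum to at most $C_d^N$.

Replace each monomial $x^{\mathbf j}$ of $Q$ by $G^{(\mathbf j)}$. This gives a function $g$ with $\|g\|_\infty\le C_d^NN^{N/2}$ such that $Pg$ matches the data. Rescaling proves freeness, and Step 1 gives the second assertion. ∎
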